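\documentclass[10pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.37in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\lmb}{\lambda}
\newcommand{\veps}{\varepsilon}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Reflection Proof of Convergence for\\
Topological Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Baum-Welch algorithm is the standard way to fit a hidden Markov
  model. Kashlak, Loliencar, and Heo carried it over to observations in
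  locally convex spaces. Their main theorem states that the parameter
  sequence has limit points, that these are critical points of the
  likelihood, and that the likelihood converges to its common value at
  them. In this article, we derive the whole theorem from one inequality,
  found by reflecting a perturbed parameter through the current iterate.
  The inequality comes from the difference of two squares, the
  parallelogram law, and the inequality of arithmetic and geometric means.
  The proof neither differentiates the reestimation function nor takes a
  limit in it, and it uses no theory of set-valued maps. It applies without
  change when some probabilities tend to zero, a case that we show cannot
  be excluded.
\end{abstract}

\tableofcontents

\section{Introduction}

The hidden Markov model (HMM) and the algorithm for fitting it go back to
\citet{BaumPetrie}, \citet{BaumEagon}, and \citet{Baum1970}. The algorithm
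was later recognized as an instance of expectation-maximization (EM)
\citep{DLR}. That each step improves the likelihood follows from Jensen's
inequality. A further argument is needed to show that the iterates can
accumulate only at critical points.

\citet{KLH} introduced the Topological Hidden Markov Model (THMM), in which
the Onsager-Machlup functional of a Gaussian measure takes the place of the
emission density. A semi-Markov version has since appeared in
\citet{Hoover}. The main theorem of \citet[Section~4.2]{KLH} concerns the
limit points of the Baum-Welch algorithm for the THMM. Their proof follows
\citet{Liporace} and \citet{Wu}. It solves the maximization step, uses
concavity and differentiation of the reestimation function $Q$ to identify
fixed points with critical points, invokes Berge's maximum theorem for the
update map, and concludes with Zangwill's convergence theorem.

We replace all of these steps with the inequality
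\[
  L(\lmb_{n+1})\,L(\lmb_n+\veps v)\ge(1-\veps^2)^{2T}L(\lmb_n)^2 .
\]
Here $L$ is the likelihood of $T$ observations, $\lmb_n$ is the $n$th
iterate, and $v$ is a normalized direction in which $\lmb_n$ can move both
forward and backward. Setting $\veps=0$ shows that the likelihood never
decreases. Letting $n\to\infty$ shows that a step of size $\veps$ from a
limit point, of either sign, loses at most $O(\veps^2)$ in likelihood. The
derivative there is therefore zero.

There have been many other treatments of the limit points of EM; see
\citet{Lange} for a survey. The shortest that we know is Theorem~1 of
\citet{RHL}. It passes to the limit in a minorant of the objective, finds
that a limit point maximizes its own minorant, and transfers the first
order condition to the objective. For this it assumes that the minorant is
jointly continuous and has the same derivative as the objective in every
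feasible direction. Both assumptions fail for the THMM where probabilities
vanish. The function $Q$ is a sum of terms $x\log y$, which have no limit
at $x=y=0$, and it does not see state sequences of probability zero. Using
that argument here thus requires a justification of the limit at the
boundary and a computation of the derivative of $Q$ along faces. The same
discontinuity affects the appeal to Berge's theorem above. Our proof has
neither step, because $Q$ has disappeared before any limit or derivative is
taken.

Other approaches use relative entropy. \citet{ChretienHero} study boundary
limit points of EM as a proximal method, and \citet{Kunstner} obtain rates
for exponential families through mirror descent. For an entropic iteration
in information theory, \citet[Theorem~2.3]{SalekHayashi} prove criticality
on faces from the explicit update and Pinsker's inequality.

Several ingredients below are borrowed. The geometric mean $G$ in
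Lemma~\ref{lem:reflect} is the classical minorant of \citet{Baum1970} and
\citet{DLR}, written multiplicatively. That a curvature bound on a minorant
forces progress away from critical points is a familiar principle; see
\citet{Mairal}. Expressing such a bound by symmetric second differences is
standard for semiconcave functions \citep{CannarsaSinestrari}, and
\citet[Proposition~1]{RHL} compare opposite directions to match
derivatives. Our contribution is the displayed inequality and the proof
that it yields, neither of which we have seen elsewhere.

Sections~\ref{sec:notation} and~\ref{sec:bw} define the model and the
algorithm. Section~\ref{sec:theory} contains the proof.
Section~\ref{sec:boundary}, on which the proof does not depend, confirms
that our critical points are those of \citet{KLH} and shows that two
stronger readings of the term would make the theorem false.
Section~\ref{sec:future} discusses extensions.

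\subsection{Definitions and Notation}
\label{sec:notation}

Let $H$ be a real Hilbert space, let $\pi$ be an orthogonal projection on
$H$, and let $O_1,\ldots,O_T\in H$ be the observations. In the THMM, $H$ is
the Cameron-Martin space of a Gaussian measure, and $\pi=\pi_q$ projects
onto the orthogonal complement of the null space of a seminorm $q$. We do
not assume that $H$ is finite dimensional or that $q$ is a norm.

The state space is $S=\{1,\ldots,p\}$. We store the initial probabilities
as an extra row $a_{0j}=\eta_j$ of the transition matrix, and we put
$s_0=0$ for every state sequence $s\in S^T$. The parameter space $\Lambda$
consists of the pairs $\lmb=(a,m)$, where $a$ is a non-negative
$(p+1)\times p$ matrix with unit row sums and $m=(m_1,\ldots,m_p)\in H^p$
lists the state means. The emission functions are
\[
  b_j(O_t)=\exp\left(-\tfrac12\abs{\pi(O_t-m_j)}_H^2\right),
\]
and the likelihood is
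\[
  L(\lmb)=\sum_{s\in S^T}L_s(\lmb),
  \qquad
  L_s(\lmb)=\prod_{t=1}^T a_{s_{t-1}s_t}\,b_{s_t}(O_t).
\]
Since $L(\lmb)$ is an average of numbers in $(0,1]$, it lies in $(0,1]$.
Since $L$ is a polynomial in the $a_{ij}$ and in exponentials of continuous
quadratic functions of the $m_j$, it is continuous and has a Fr\'echet
derivative $DL$.

\begin{definition}[Critical Point]
  \label{def:critical}
  A direction $v=(c,h)\in\real^{(p+1)\times p}\times H^p$ is
  \textit{two-sided} at $\lmb=(a,m)\in\Lambda$ if $\lmb\pm v\in\Lambda$,
  that is, if the rows of $c$ sum to zero and $\abs{c_{ij}}\le a_{ij}$ for
  all $i,j$. The point $\lmb$ is \textit{critical} if $DL(\lmb)v=0$ for
  every such $v$.
\end{definition}

When all $a_{ij}$ are positive, this says that the derivative of $L$ on
$\Lambda$ vanishes. In general, it says that the derivative vanishes on the
smallest face of $\Lambda$ containing $\lmb$, which always includes every
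direction of every mean. \citet{KLH} characterize their critical points as
the fixed points of reestimation. Proposition~\ref{prop:fixed} shows that
Definition~\ref{def:critical} gives exactly that set.

\subsection{The Baum-Welch Algorithm}
\label{sec:bw}

The reestimation function is
\[
  Q(\lmb,\mu)=\sum_{s\,:\,L_s(\lmb)>0}L_s(\lmb)\log L_s(\mu)
  \in[-\infty,0].
\]
Let $K$ be the convex hull of $O_1,\ldots,O_T$, and let
$\mathcal{C}\subset\Lambda$ be the compact set of parameters whose means
lie in $K$. (Everything below also holds if $K$ is the convex hull of the
$\pi O_t$.) As in the theorem of \citet{KLH}, one step of the algorithm
moves from $\lmb$ to an arbitrary element of
\[
  M(\lmb)=\argmax_{\mu\in\mathcal{C}}Q(\lmb,\mu).
\]
This set is non-empty because $\exp Q(\lmb,\cdot)$ is continuous. The
forward and backward recursions are a way to compute an element of it, and
we will not need them.

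The restriction to $\mathcal{C}$ loses nothing. Given $x\in H$, choose
$x'\in K$ so that $\pi x'$ is the point of the compact convex set $\pi K$
nearest to $\pi x$. Then
$\langle\pi(x-x'),\pi(O_t-x')\rangle_H\le0$, and so
$\abs{\pi(O_t-x')}_H\le\abs{\pi(O_t-x)}_H$ for every $t$. Moving each mean
into $K$ in this way decreases no $L_s$. Hence
\begin{equation}
  \label{eq:max}
  Q(\lmb,\tilde\lmb)\ge Q(\lmb,\mu)
  \quad\text{for all }\tilde\lmb\in M(\lmb)\text{ and all }\mu\in\Lambda.
\end{equation}

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Reestimation and Reflection}

The reestimated parameter does at least as well for $Q$ as any competitor.
To bound the likelihood at $\lmb+\veps v$ from below, we take the
competitor to be the reflected point $\lmb-\veps v$.

\begin{lemma}[Reflection Inequality]
  \label{lem:reflect}
  Let $\lmb\in\Lambda$ and $\tilde\lmb\in M(\lmb)$. Let $v=(c,h)$ be
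  two-sided at $\lmb$ with $\abs{h_j}_H\le1$ for all $j$. Then, for
  $\abs{\veps}\le1$,
  \[
    L(\tilde\lmb)\,L(\lmb+\veps v)\ge(1-\veps^2)^{2T}L(\lmb)^2 .
  \]
\end{lemma}

\begin{proof}
  Write $\lmb^\pm=\lmb\pm\veps v\in\Lambda$. Each of the $2T$ factors $f$
  of $L_s$ satisfies
  \begin{equation}
    \label{eq:factor}
    f(\lmb^-)f(\lmb^+)\ge(1-\veps^2)f(\lmb)^2 .
  \end{equation}
  Indeed, for $f=a_{ij}$ the left side is $a_{ij}^2-\veps^2c_{ij}^2$. For
  $f=b_j(O_t)$ it is $f(\lmb)^2\exp(-\veps^2\abs{\pi h_j}_H^2)$ by the
  parallelogram law, and $\ee^{-x}\ge1-x$.

  Put $\omega_s=L_s(\lmb)/L(\lmb)$, so that $\sum_s\omega_s=1$, and form
  the geometric mean
  \[
    G(\mu)=\prod_{s\,:\,\omega_s>0}
    \left(\frac{L_s(\mu)}{\omega_s}\right)^{\omega_s},
    \qquad\mu\in\Lambda.
  \]
  Then $G(\lmb)=L(\lmb)$, and $G\le L$ by the weighted inequality of
  arithmetic and geometric means. Also, $G$ is a positive multiple of
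  $\exp\{Q(\lmb,\cdot)/L(\lmb)\}$, so $\tilde\lmb$ maximizes $G$ by
  \eqref{eq:max}. These facts and \eqref{eq:factor} give
  \[
    L(\tilde\lmb)L(\lmb^+)
    \ge G(\tilde\lmb)G(\lmb^+)
    \ge G(\lmb^-)G(\lmb^+)
    \ge(1-\veps^2)^{2T}L(\lmb)^2 . \qedhere
  \]
\end{proof}

\subsection{Limits for Model Parameters}

We can now prove the main theorem of \citet{KLH}.

\begin{theorem}
  \label{thm:main}
  Let $\lmb_0\in\Lambda$ be arbitrary, and let $\lmb_{n+1}\in M(\lmb_n)$
  for $n\ge0$. Then $L(\lmb_n)$ is non-decreasing and converges to some
  $L_*$. The sequence $\{\lmb_n\}$ has a limit point, and each of its limit
  points is a critical point of $L$ with likelihood $L_*$.
\end{theorem}

\begin{proof}
  Lemma~\ref{lem:reflect} with $v=0$ and $\veps=0$ gives
  $L(\lmb_{n+1})\ge L(\lmb_n)$, so $L(\lmb_n)$ converges to some
  $L_*\in(0,1]$. A limit point exists because $\mathcal{C}$ is compact. Let
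  $\lmb=(a,m)$ be any limit point, say $\lmb_{n_k}\to\lmb$. By continuity,
  $L(\lmb)=L_*$.

  Let $v=(c,h)$ be two-sided at $\lmb$. To show that $DL(\lmb)v=0$, we may
  scale $v$ so that $\abs{c_{ij}}\le a_{ij}/2$ and $\abs{h_j}_H\le1$ for
  all $i,j$. For large $k$, the $(i,j)$ entry of $\lmb_{n_k}$ is at least
  $a_{ij}/2$ (trivially so if $a_{ij}=0$), and hence $v$ is two-sided at
  $\lmb_{n_k}$. Apply Lemma~\ref{lem:reflect} at $\lmb_{n_k}$ with
  $\tilde\lmb=\lmb_{n_k+1}$, let $k\to\infty$, and divide by $L_*$ to get
  \[
    L(\lmb+\veps v)-(1-\veps^2)^{2T}L(\lmb)\ge0
    \qquad\text{for }\abs{\veps}\le1 .
  \]
  The left side vanishes at $\veps=0$ and so has a minimum there. Its
  derivative at that point, which is $DL(\lmb)v$, is therefore zero.
\end{proof}

\section{Critical Points on the Boundary}
\label{sec:boundary}

The proof is complete. This section checks that
Definition~\ref{def:critical} has not weakened the statement.

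\subsection{Fixed Points of Reestimation}

The following equivalence is stated in \citet[Section~4.1]{KLH}. We give
the classical argument \citep{Baum1970,Liporace}, with attention to zero
probabilities.

\begin{proposition}
  \label{prop:fixed}
  A point $\lmb\in\Lambda$ is critical in the sense of
  Definition~\ref{def:critical} if and only if
  $Q(\lmb,\lmb)=\max_{\mu\in\Lambda}Q(\lmb,\mu)$.
\end{proposition}

\begin{proof}
  A two-sided direction $v$ leaves the zero entries of $a$ unchanged. Thus,
  any $L_s$ that vanishes at $\lmb$ vanishes along the line
  $\lmb+\veps v$, and
  \begin{equation}
    \label{eq:tangent}
    \frac{d}{d\veps}Q(\lmb,\lmb+\veps v)\Big|_{\veps=0}
    =\sum_{s\,:\,L_s(\lmb)>0}DL_s(\lmb)v=DL(\lmb)v .
  \end{equation}
  Hence $\lmb$ is critical if it maximizes $Q(\lmb,\cdot)$.

  Conversely, let $\lmb=(a,m)$ be critical and let $\mu\in\Lambda$. In each
  row of $\mu$, move the mass at the positions where $a$ is zero to a
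  position where $a$ is positive. This does not decrease $Q(\lmb,\mu)$, in
  which the former positions do not occur. Afterwards, a small positive
  multiple of $\mu-\lmb$ is two-sided at $\lmb$. The function
  $\veps\mapsto Q(\lmb,\lmb+\veps(\mu-\lmb))$ is concave on $[0,1]$, being
  a positive combination of concave quadratics and logarithms of affine
  functions. Its derivative at $0$ vanishes by \eqref{eq:tangent}, so
  $Q(\lmb,\mu)\le Q(\lmb,\lmb)$.
\end{proof}

\subsection{Two-State Examples}

In both examples, $H=\real$, $\pi$ is the identity, and $p=2$. The first
shows that all limit points may lie on the boundary even when every
starting probability is positive. It also shows that the derivative at a
limit point need not vanish in directions that leave its face.

\begin{example}
  Let $(O_1,O_2)=(-1,1)$. Then $L=\eta_1F_1+\eta_2F_2$ with
  $F_j=b_j(O_1)\sum_k a_{jk}b_k(O_2)$, and the derivative of $L$ as mass
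  moves from $\eta_2$ to $\eta_1$ is $F_1-F_2$. Suppose that this is zero
  at some parameter, and choose $k$ to maximize $b_k(O_2)$. Then
  \[
    L=F_k\le b_k(O_1)b_k(O_2)=\ee^{-1-m_k^2}\le\ee^{-1}.
  \]
  Now start from $m=(-1,1)$, $\eta_1=a_{12}=2/3$, and $a_{21}=1/2$. The
  state sequence $(1,2)$ alone gives $L(\lmb_0)\ge4/9>\ee^{-1}$. Hence
  $F_1\ne F_2$ at every limit point. As limit points are critical, each of
  them has $\eta_1=0$ or $\eta_2=0$.
\end{example}

The second example shows that the hypotheses of Theorem~\ref{thm:main} do
not imply the one-sided condition
\begin{equation}
  \label{eq:kkt}
  DL(\lmb)(\mu-\lmb)\le0\quad\text{for all }\mu\in\mathcal{C}.
\end{equation}
This is the conclusion that Theorem~1 of \citet{RHL} would give if its
assumptions held.

\begin{example}
  \label{ex:kkt}
  Let $(O_1,O_2,O_3)=(-1,1,1)$, and let $\lmb_0$ have $m=(0,1)$ and
  $\eta_1=a_{12}=a_{21}=1$. Only $s=(1,2,1)$ has positive probability, and
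  $\lmb_0$ is the unique maximizer of this $L_s$. Thus
  $M(\lmb_0)=\{\lmb_0\}$ and the sequence is constant. However, moving mass
  $\veps$ from $a_{21}$ to $a_{22}$ gives the likelihood
  $(1-\veps)\ee^{-1}+\veps\ee^{-1/2}$, which has positive slope.
\end{example}

\section{Future Investigations}
\label{sec:future}

\subsection{Other Emission Functions}

Given \eqref{eq:max}, the emission functions enter
Lemma~\ref{lem:reflect} only through \eqref{eq:factor}. That inequality
holds, after scaling $h$, whenever $\log b_j(O_t)$ is a continuous
quadratic function of the parameter of state $j$. The drift models of
\citet{KLH} have this form, as does their Ornstein-Uhlenbeck model when
parametrized by the two coefficients of its affine drift. The existence of
limit points has to be checked separately for such models. It would be of
interest to know which sojourn distributions in the semi-Markov model of
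\citet{Hoover} admit a bound like \eqref{eq:factor}.

\subsection{Convergence of the Whole Sequence}

Theorem~\ref{thm:main}, like the original statement, does not assert that
the limit point is unique, and we have not proved this. Nor have we decided
whether \eqref{eq:kkt} holds at every limit point when all starting
probabilities are positive, an assumption that excludes
Example~\ref{ex:kkt}. \citet[Theorem~2.4]{SalekHayashi} treat similar
questions for their iteration with the \L{}ojasiewicz inequality. An
adaptation to the THMM would have to control the parameters of states whose
expected number of visits tends to zero.

\end{document}
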